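# Element-by-Element Preconditioners of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical element-by-element (EBE) preconditioner is a product of triangular factors, one for each finite element, and it needs on the order of $h^{-1}$ conjugate gradient iterations. We show that the product form itself permits optimal order. We consider linear elements for a diffusion problem with bounded anisotropy and arbitrary coefficient jumps across a fixed polyhedral partition. On every sufficiently fine quasi-uniform tetrahedral mesh that resolves the partition, the factors and their order can be chosen so that the condition number is bounded independently of $h$ and of the jumps. The construction has linear cost in exact arithmetic. On triangular meshes the same holds with three factors per element. Conversely, every EBE product with $q$ colours has condition number at least $c(qh)^{-2}$, and for a fixed coefficient the exponent of $q$ is sharp.

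**Keywords:** element-by-element preconditioners, optimal order, discontinuous coefficients, unstructured meshes.

## 1 Introduction

For very large finite element problems it is attractive to keep both the matrix and its preconditioner on the element level. The standard preconditioner of this kind is due to Hughes, Levit and Winget [7, 17]. It is applied by a forward pass through the elements, a diagonal scaling and a backward pass. In each pass an element is visited once and changes only the values at its own nodes. There is no coarse grid and no auxiliary unknown.

The price is an iteration count of order $h^{-1}$, as for diagonal scaling; see Wathen [16]. Gustafsson and Lindskog [6] assemble element factors instead of multiplying them, and reach condition numbers of order $h^{-1}$ for model problems. Axelsson and Larin [2] confine the EBE method to the coarsest level of a variable-step hierarchical basis method [3, 18]. Their cost per iteration is linear if the number $l$ of refinements grows like the logarithm of the problem size. The underlying iteration bound is $O(l)$ and holds only in two dimensions. To our knowledge, no mesh-independent bound is known for an EBE product itself.

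The present paper asks what the best EBE product can do. We keep the form of the preconditioner, and choose the order of the elements, the local numberings and the entries of the factors. For the problem of Section 2 we obtain the following results.

- On sufficiently fine quasi-uniform tetrahedral meshes, one unit triangular factor per element gives a condition number bounded independently of $h$ and of the jumps across a fixed partition. The mesh need not come from a refinement process. In two dimensions three factors per element suffice (Theorem 3).
- These factors can be computed in a number of operations proportional to the number of unknowns (Theorem 4).
- With $q$ colours, that is, $q$ parallel stages per pass, the condition number is at least $c(qh)^{-2}$ (Theorem 1). For a fixed coefficient, $C_\varepsilon(1+h^{-2}q^{-2+\varepsilon})$ is attainable for every $\varepsilon>0$ (Theorem 5).

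The idea is to hide a multilevel method in the factors. We construct a stable multilevel basis whose transformation can be carried out in place. Its coarse-level operations are sent along thin chains of elements, and the remaining elements interpolate the result. The constants are large, so the results determine what the EBE form can achieve and are not offered as a practical code.

Several ingredients are borrowed. The basis combines smoothed aggregation [14] with energy minimization under constraints on averages [10], localized by a polynomial iteration as in [8]. Tolerances that are summable over the levels are used in [9]. In-place transformations are the lifting steps of [12]; see also [15]. The undoing of intermediate results comes from reversible computation [4]. Multigrid has long been mapped to processor networks [5], but a processor has its own memory and acts repeatedly, whereas an element factor does neither. Theorem 1 is a version of the familiar obstruction for methods without a coarse space [13].

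Section 2 states the problem. Section 3 defines the EBE preconditioners and proves the lower bound. Sections 4 and 5 construct the multilevel basis, and Section 6 converts it into element factors. Convergence and complexity are treated in Section 7, and the last section lists the limitations.

## 2 The problem formulation

Let $\Omega\subset R^d$, $d=2$ or $3$, be a bounded polyhedral Lipschitz domain, partitioned into polyhedral Lipschitz domains $\Omega_1,\dots,\Omega_r$. We seek $u\in H_0^1(\Omega)$ such that

$$a(u,v):=\int_\Omega \nabla v^T a(x)\nabla u\,dx=(f,v)\qquad\text{for all } v\in H^1_0(\Omega).$$

The symmetric measurable matrix $a(x)$ satisfies

$$a_kI\le a(x)\le\beta a_kI\quad\text{in }\Omega_k,\qquad a_1\ge a_2\ge\dots\ge a_r>0. \tag{2.1}$$

The numbers $a_k$ are arbitrary. Let $\Upsilon$ be a conforming simplicial mesh, each of whose elements lies in one $\overline\Omega_k$, has diameter at most $h$, and contains a ball of radius $\vartheta h$. Continuous piecewise linear functions, which we identify with their nodal vectors, give a stiffness matrix $A$ of order $N$. We put $W=\operatorname{diag}(A)$.

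Positive constants $C$ and $c$ depend only on the partition, $\beta$ and $\vartheta$. They do not depend on $h$ or on the $a_k$. We write $\simeq$ for two-sided bounds with such constants, $|v|$ for the Euclidean norm, and $\|v\|_A^2=v^TAv$.

For a node $p$, let $k(p)$ be the least $k$ with $p\in\overline\Omega_k$. Then

$$W_{pp}\simeq a_{k(p)}h^{d-2},\qquad A\le(d+1)W. \tag{2.2}$$

We use three standard properties of a bounded Lipschitz domain. It satisfies an interior cone condition. It is quasiconvex: two points $x,y$ of its closure can be joined through the domain by a curve of length at most $C|x-y|$. Finally, each $H^1$ function $u$ on it has an extension $\tilde u$ to $R^d$ with $\|\nabla\tilde u\|_{L^2}\le C\|\nabla u\|_{L^2}$; this follows from [11, Chapter VI] after subtracting the mean. The last two constants are invariant under dilation.

## 3 The EBE preconditioners

An *element factor* for $T\in\Upsilon$ is a matrix of order $N$ that equals the identity outside the principal submatrix of the nodes of $T$. This submatrix must be unit lower triangular in some local numbering. An *EBE preconditioner* is a matrix

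$$B=W^{1/2}\,L_1L_2\cdots L_n\,D\,L_n^T\cdots L_2^TL_1^T\,W^{1/2}, \tag{3.1}$$

where $D$ is positive diagonal and $L_i$ is a factor for an element $T_i$.

We say that $B$ has *multiplicity* $\mu$ if no element occurs more than $\mu$ times. Multiplicity one is the Crout form used in [2, Section 6], with identity factors omitted. We say that $B$ has $q$ *colours* if $T_1,\dots,T_n$ can be cut into at most $q$ consecutive groups, each consisting of elements without common nodes.

**Lemma 1.** *Let $X$ be a product of element factors and invertible diagonal matrices. Then $B=(XX^T)^{-1}$ has the form (3.1) with the same sequence of elements, and $\kappa(B^{-1}A)=\kappa(X^TAX)$.*

*Proof.* The factors for an element are preserved by transposition, inversion and diagonal conjugation. Moving all diagonal matrices to the right gives $W^{1/2}X=F_1\cdots F_n\Delta$, with element factors $F_i$ and diagonal $\Delta$. Take $L_i=F_i^{-T}$ and $D=\Delta^{-2}$. The matrices $XX^TA$ and $X^TAX$ are similar. ∎

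The next theorem shows that the order of the elements is essential.

**Theorem 1.** *Every EBE preconditioner with $q\ge1$ colours, of any multiplicity, satisfies*

$$\kappa(B^{-1}A)\ge c\,(qh)^{-2}.$$

*Proof.* Each colour moves information by at most $h$. Hence $(B^{-1})_{pp'}=0$ when $|p-p'|>2qh$. Suppose that $\lambda A^{-1}\le B^{-1}\le\Lambda A^{-1}$.

Fix a cube $Q$ whose concentric enlargement $5Q$ lies in $\Omega_1$. We may assume that its side is at least $(2q+3)h$, since otherwise the claim is trivial. Divide $Q$ into equal cubes $Q_i$ of side $\rho$, where $(2q+3)h\le\rho\le2(2q+3)h$. Let $f_i$ and $f_i'$ be the load vectors of the indicator functions of $Q_i$ and $Q_i+2\rho e_1$, and put $f=\sum_if_i$.

Load vectors of cubes at distance at least $\rho$ are $B^{-1}$-orthogonal. Therefore

$$\lambda\|f\|_{A^{-1}}^2\le 3^d\sum_i\|f_i\|_{B^{-1}}^2\le3^d\sum_i\|f_i-f_i'\|_{B^{-1}}^2\le3^d\Lambda\sum_i\|f_i-f_i'\|_{A^{-1}}^2 .$$

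Integration in the direction $e_1$ gives

$$|(f_i-f_i')^Tv|\le2\rho\,(3\rho^d)^{1/2}\|\nabla v\|_{L^2(\Omega_1)}.$$

So the last sum is at most $12\rho^2|Q|/a_1$. Testing $f$ with the interpolant of a Lipschitz cut-off function, equal to one on $2Q$ and zero outside $3Q$, gives $\|f\|_{A^{-1}}^2\ge c/a_1$. Thus $\Lambda/\lambda\ge c\rho^{-2}$. ∎

## 4 The hierarchy of aggregates

From now on lengths are measured in units of $h$. Elements then have diameter at most one, $\operatorname{diam}\Omega\simeq h^{-1}$, and $W_{pp}\simeq a_{k(p)}$. We write $\mathcal B(z,s)$ for a ball.

By the cone condition there are constants $c_0,C_0$ with the following property. If $s\le c_0/h$, every point of $\overline\Omega_k$ is within $C_0s$ of a point $z\in s\mathbb Z^d$ with $\mathcal B(z,s)\subset\Omega_k$.

For a large integer $M>8C_0$, to be fixed in Lemma 3, put

$$m_j=M^{(j+1)^2},\qquad s_0=1,\qquad s_{j+1}=m_js_j.$$

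Since $\log m_j$ grows quadratically and $\log s_j$ cubically,

$$m_{j+1}^{C}=o(s_{j-1}^{\varepsilon})\quad\text{as } j\to\infty,\quad\text{for all fixed } C,\varepsilon>0. \tag{4.1}$$

Let $J$ be the largest index with $s_J\le c_0/h$. Let $Z_0$ be the set of interior nodes, and put

$$Z_j=\{z\in s_j\mathbb Z^d:\ \mathcal B(z,s_j)\subset\Omega_k\text{ for some }k\},\qquad 1\le j\le J.$$

Then $Z_1\supset\dots\supset Z_J$, $|Z_j|\le CNs_j^{-d}$ and $|Z_J|\le Cm_J^d$.

A node $p$ is counted as belonging to $\Omega_{k(p)}$. The *parent* of a point of $Z_j$ is a nearest point of $Z_{j+1}$ in the same subdomain. The *aggregate* of $z\in Z_j$ consists of the nodes whose ancestor on level $j$ is $z$. It lies within $2C_0s_j$ of $z$.

For $j\ge1$ the aggregate contains every node in $\mathcal B(z,s_j/4)$. Indeed, the ancestor of such a node on level $j-1$ is within $s_j/4+2C_0s_{j-1}<s_j/2$ of $z$.

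Put $A_0=W^{-1/2}AW^{-1/2}$. Let $E_j$ have as columns the normalized vectors $W^{1/2}\chi$, where $\chi$ runs through the indicator vectors of the aggregates on level $j$. Thus $E_j^TE_j=I$ and $E_0=I$. Define $S_j$ by

$$x^TS_jx=\min\{v^TA_0v:\ E_j^Tv=x\}.$$

**Lemma 2.** *For $0\le j\le J$, with constants independent of $M$,*

$$|v-E_jE_j^Tv|\le Cs_j\|v\|_{A_0}, \tag{4.2}$$

$$S_j\le Cs_j^{-2}I, \tag{4.3}$$

$$S_j\le E_j^TA_0E_j\le Cs_j^2S_j. \tag{4.4}$$

*Proof.* The case $j=0$ follows from (2.2). Let $j\ge1$ and $v=W^{1/2}u$. Consider the aggregate $\alpha$ of a point $z\in\Omega_k$, and let $\tilde u$ extend $u|_{\Omega_k}$. Each node of $\alpha$ belongs to an element of $\Omega_k$. Norm equivalence on these elements and the Poincaré inequality on a ball give

$$\min_t\sum_{p\in\alpha}W_{pp}(u_p-t)^2\le Ca_ks_j^2\,\|\nabla\tilde u\|^2_{L^2(\mathcal B(z,\,2C_0s_j+1))}.$$

The balls have bounded overlap, so summation proves (4.2).

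Let $\psi_z$ have the nodal values $\max(0,1-4|p-z|/s_j)$. Different functions $\psi_z$ have disjoint supports, and $\|\psi_z\|_A^2\le Ca_ks_j^{d-2}$. The vector $E_j^TW^{1/2}\psi_z$ has only one nonzero component, at $z$, and this is at least $c(a_ks_j^d)^{1/2}$. Linear combinations of the $\psi_z$ prove (4.3).

The first inequality in (4.4) is immediate. For the second, let $E_j^Tv=x$. By (2.2) and (4.2),

$$\|E_jx\|_{A_0}\le\|v\|_{A_0}+C|v-E_jE_j^Tv|\le Cs_j\|v\|_{A_0}.$$

Now minimize over $v$. ∎

## 5 Construction of the multilevel basis

A matrix indexed by points has *range* $R$ if its entries vanish between points more than $R$ apart. A *shear* is an operation $x_z\leftarrow x_z+\theta x_{z'}$ with $z\ne z'$. A *layer* is either an invertible diagonal matrix or a product of shears on disjoint pairs.

We construct matrices $A_j$ on $R^{Z_j}$ such that

$$S_j\le A_j\le\prod_{i<j}(1+\varepsilon_i^2)\,S_j\le2S_j,\qquad \varepsilon_i=2^{-i-2},\qquad A_j\text{ has range }s_{j+1}. \tag{5.1}$$

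This holds for $j=0$. Suppose that it holds for some $j<J$.

The aggregates are nested, so $E_{j+1}=E_jG_j$, where $G_j$ has one unit column supported on each family of points with a common parent. Complete it, family by family, to an orthogonal matrix $O_j=[F_j\ \ G_j]$. Label the columns of $G_j$ by the parents, and those of $F_j$ by all but one member of each family. For $j\ge1$ the omitted member is the parent itself, so that $O_j$ acts on $R^{Z_j}$. Write

$$O_j^TA_jO_j=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad S=A_{22}-A_{21}A_{11}^{-1}A_{12}.$$

Since $y^TSy=\min\{x^TA_jx:G_j^Tx=y\}$, we have

$$S_{j+1}\le S\le\prod_{i<j}(1+\varepsilon_i^2)\,S_{j+1}. \tag{5.2}$$

Moreover, with $C_1\ge1$ independent of $M$,

$$C_1^{-1}s_{j+1}^{-2}I\le A_{11}\le C_1s_j^{-2}I,\qquad A_{22}\le C_1^2s_{j+1}^2S. \tag{5.3}$$

The upper bound for $A_{11}$ follows from (4.3). For the lower bound, let $E_j^Tv=F_jy$. Then $E_{j+1}^Tv=0$, so (4.2) gives $|y|\le|v|\le Cs_{j+1}\|v\|_{A_0}$. For the last bound, use $A_{22}\le2G_j^TS_jG_j\le2E_{j+1}^TA_0E_{j+1}$ together with (4.4) and (5.2).

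Let $\varphi$ be a scaled Chebyshev polynomial with $\varphi(0)=1$ and $|\varphi|\le\varepsilon_j/(C_1s_{j+1})$ on the spectral interval in (5.3). By the usual estimate [1], a degree $\nu_j\le Cm_j\log s_{j+1}$ suffices. Put

$$H_j=(I-\varphi(A_{11}))A_{11}^{-1}A_{12},\qquad U_j=\begin{bmatrix}I&-H_j\\0&I\end{bmatrix}.$$

Let $A_{j+1}$ be the lower diagonal block of $\hat A=U_j^TO_j^TA_jO_jU_j$.

**Lemma 3.** *If $M$ is a sufficiently large constant, then $A_{j+1}$ satisfies (5.1), and*

$$(1-\varepsilon_j)\operatorname{diag}(A_{11},A_{j+1})\le\hat A\le(1+\varepsilon_j)\operatorname{diag}(A_{11},A_{j+1}). \tag{5.4}$$

*Proof.* Multiplication gives $\hat A_{12}=\varphi(A_{11})A_{12}$ and $A_{j+1}=S+\hat A_{21}A_{11}^{-1}\hat A_{12}$. By (5.3),

$$\hat A_{21}A_{11}^{-1}\hat A_{12}\le\|\varphi(A_{11})\|^2A_{22}\le\varepsilon_j^2S\le\varepsilon_j^2A_{j+1}.$$

So the strengthened Cauchy–Schwarz constant of $\hat A$ is at most $\varepsilon_j$, which is (5.4). Together with (5.2) this also gives the inequalities in (5.1).

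The matrix $O_j^TA_jO_j$ has range $Cs_{j+1}$, and $H_j$ is a polynomial in $A_{11}$ of degree $\nu_j-1$ times $A_{12}$. Hence $H_j$ and $A_{j+1}$ have range

$$C\nu_js_{j+1}\le C(j+1)^3(\log M)\,m_js_{j+1}.$$

For large $M$ and all $j$, this is at most $M^{2j+3}m_js_{j+1}=s_{j+2}$. ∎

We now fix $M$. The pivot block must also be normalized by operations that work in place.

**Lemma 4.** *There is a product $Y_j$ of at most $m_j^C$ layers, each of range $m_j^Cs_j$, such that $\frac15I\le Y_j^TA_{11}Y_j\le2I$.*

*Proof.* Put $\lambda=C_1s_j^{-2}$, $\tilde A=A_{11}/\lambda$ and $\kappa=C_1^2m_j^2$. The spectrum of $\tilde A$ lies in $[1/\kappa,1]$. Let

$$P=\frac12\sum_{i=1}^{\lceil\kappa\rceil}\frac{(I-\tilde A)^i}{i}.$$

The remainder of the logarithmic series satisfies $0\le-\log\tilde A-2P\le I$. Hence the singular values of $\tilde A^{1/2}e^P$ lie in $[e^{-1/2},1]$, and $e^{\|P\|}\le\sqrt\kappa$.

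The matrix $P$ has range $Cm_j^3s_j$, and so at most $m_j^C$ nonzero entries per row. A greedy edge colouring splits it as $P=P_1+\dots+P_g$ with $g\le m_j^C$. Here $P_1$ is diagonal, and the entries of each other $P_i$ lie on disjoint ordered pairs. In particular $\|P_i\|\le\|P\|$. Put

$$\omega=1+\sum_i\|P_i\|,\qquad n=\lceil20\omega^2\sqrt\kappa\rceil,\qquad\Theta=\prod_{i=1}^g(I+P_i/n).$$

Each factor of $\Theta$ is a layer. Both $\Theta$ and $e^{P/n}$ differ from $I+P/n$ by at most $\omega^2/n^2$. Telescoping gives

$$\|\Theta^n-e^P\|\le\frac{2\omega^2}{n}\Big(e^{\|P\|/n}+\frac{2\omega^2}{n^2}\Big)^{n}\le\frac{2\omega^2}{n}\sqrt\kappa\,e^{2\omega^2/n}<0.12 .$$

The singular values of $\tilde A^{1/2}\Theta^n$ therefore lie in $[0.48,1.12]$. Take $Y_j=\lambda^{-1/2}\Theta^n$. ∎

Choose $X_J$ with $X_J^TA_JX_J=I$ by Cholesky factorization, and define

$$X_j=O_jU_j\operatorname{diag}(Y_j,X_{j+1}),\qquad j=J-1,\dots,1. \tag{5.5}$$

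**Theorem 2.** *For $1\le j\le J$,*

$$\tfrac1{10}I\le X_j^TA_jX_j\le4I.$$

*The action of $X_j$ consists of the levels $i=J,J-1,\dots,j$, in this order. Level $i$ is a sequence of at most $m_i^C$ layers on $Z_i$, each of range $m_i^Cs_i$. All layers can be computed in $O(N)$ operations.*

*Proof.* The inequalities follow from (5.4) and Lemma 4, because $\prod(1-\varepsilon_i)\ge\frac12$ and $\prod(1+\varepsilon_i)\le2$.

By Gauss–Jordan elimination, an invertible matrix of order $n$ is a product of $O(n^2)$ shears and a diagonal matrix; a zero pivot is removed by adding a row. This applies to $X_J$ and to the blocks of $O_i$, whose orders are at most $Cm_J^d$ and $Cm_i^d$. Note also that $\operatorname{diam}\Omega\le Cm_Js_J$. The matrix $U_i$ is a product of commuting shears, one for each entry of $H_i$, and an edge colouring arranges them in layers.

All matrices on level $i$, including level zero, have at most $m_i^C$ entries per row. They are formed by at most $m_i^C$ sparse matrix operations. The total cost is at most $CN\sum_im_i^Cs_i^{-d}$, which is $O(N)$ by (4.1). ∎

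## 6 The element-by-element implementation

We fix two more constants. The first is a power $\sigma$ of $M$, large enough for Sections 6.2 and 6.3, whose constants do not depend on $\sigma$. The second is a sufficiently large level $j_0\ge2$. We assume $h\le h_0:=c_0/s_{j_0}$, so that $J\ge j_0$.

The matrix $X_{j_0}$ will be implemented along chains of elements. The levels below $j_0$ will be replaced by a simple interpolation.

### 6.1 Tracks and wires

**Lemma 5.** *Let $j\ge j_0$. Two distinct points $z,z'\in Z_j$ are joined by a simple path in the grid graph $s_{j-1}\mathbb Z^d$, of length at most $C|z-z'|$, that meets no other point of $Z_j$. Every ball of radius $cs_j$ centred on this path lies in $\Omega$ and meets at most two of the sets $\overline\Omega_k$.*

*Proof.* Put $R=|z-z'|\ge s_j$. Take a fixed triangulation that resolves the partition, and refine it uniformly until its cells have diameter comparable with $R$. By quasiconvexity, a bounded chain of cells with common faces leads from $z$ to $z'$. Join the two points by a polygon through the barycentres of these cells and faces.

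Between barycentres, a ball of radius $cR$ stays in the interior of the union of two adjacent cells. Now consider a point $z+\lambda(b-z)$ of the first segment, where $b$ is the first barycentre. The ball of radius $c\lambda R$ about it lies inside the first cell, and the ball of radius $s_j-C\lambda R$ lies in $\mathcal B(z,s_j)$. One of these radii is at least $cs_j$. The last segment is treated in the same way.

Follow the polygon by a grid path at distance $O(s_{j-1})$. Bypass other points of $Z_j$ through the surrounding grid points, and erase loops. Since $s_j/s_{j-1}$ is large, the stated properties persist. ∎

Assign such a *route* to each shear of $X_{j_0}$. A route on level $j$ meets at most $m_j^C$ other routes of its layer. By greedy colouring, the layers of shears split into *steps*, in each of which the routes are disjoint. Level $j$ has at most $m_j^C$ steps, and we give it at least one, possibly empty.

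Number the steps backwards in time, so that step $1$ is performed last. Let $j(n)$ be the level of step $n$, and put $\rho_n=s_{j(n)-1}$. Then $\rho_n$ divides $\rho_{n+1}$. By (4.1) we can choose $j_0$ so that $\sigma$ divides $\rho_1$ and

$$\sum_n\frac{\sigma}{\rho_n}\le\frac1{100}. \tag{6.1}$$

Let $t_n$ be the least positive multiple of $\sigma$ at distance at least $3\sigma$ from all the sets $t_{n'}+\rho_{n'}\mathbb Z$ with $n'<n$. Among the first $10n$ multiples, at most

$$5\sum_{n'<n}\Big(1+\frac{10n\sigma}{\rho_{n'}}\Big)<10n$$

are excluded. Also, (6.1) implies $n\sigma\le\rho_n/100$. Consequently

$$t_1=\sigma,\qquad t_n+3\sigma\le t_{n+1},\qquad t_n\le10n\sigma\le\rho_n/10,\qquad t_{n+1}\le\rho_n/5. \tag{6.2}$$

The sets

$$\mathcal C_n^i=t_n+i\sigma+\rho_n\mathbb Z,\qquad i=-1,0,1,\quad n\ge1,$$

are pairwise disjoint. With $\mathbf 1=(1,\dots,1)$, we draw the following curves for each step $n$.

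- For $z\in Z_{j(n)}$, the *hub* is the segment from $z+(t_n+\sigma)\mathbf 1$ to $z+(t_n-\sigma)\mathbf 1$.
- For $z\in Z_{j(n)}$ and $n\ge2$, the *link* runs from $z+(t_n-\sigma)\mathbf 1$ to $z+(t_{n-1}+\sigma)\mathbf 1$, changing one coordinate at a time.
- For each shear of the step, the *wire* is its route translated by $t_n\mathbf 1$. It joins the midpoints of two hubs.

The hubs and links belonging to $z\in Z_{j_0}$ form the *track* of $z$. This curve is monotone in every coordinate, ends at $z$, and lies well inside one subdomain. Tracks and wires are simple paths in the graph on $\sigma\mathbb Z^d$ whose edges have the directions of the axes and of $\mathbf 1$.

**Lemma 6.** *A hub meets only its own track and at most one wire, which ends at its midpoint. If $d=3$, tracks and wires have no other intersections. If $d=2$, no point lies on more than two of them.*

*Proof.* It suffices to consider points of $\sigma\mathbb Z^d$. On a wire of step $n$, at least $d-1$ coordinates lie in $\mathcal C_n^0$. On a link of step $n$, at least $d-1$ coordinates lie in $\mathcal C_n^{-1}\cup\mathcal C_{n-1}^{1}$. The wires of one step are disjoint by construction, and its links are disjoint by (6.2). So a point lies on at most $\lfloor d/(d-1)\rfloor$ wires and links.

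At each of the three lattice points of a hub, all coordinates lie in one set $\mathcal C_n^i$. Different hubs are therefore disjoint. The midpoint can lie only on a wire of step $n$ whose route contains $z$, and such a route ends at $z$. An endpoint can lie only on a link of step $n$ or $n+1$, and by (6.2) this link belongs to $z$. ∎

### 6.2 Paths in the mesh

Two nodes are *adjacent* if they span a mesh edge. A path is *induced* if only its consecutive nodes are adjacent.

Any polygonal curve can be followed by an induced path. To see this, choose successively along the curve nodes whose basis functions are positive on overlapping arcs. Then take a shortest subsequence with the same ends in which consecutive nodes are adjacent. Each node of the result is within distance one of an associated point of the curve, and these points occur in the order of the curve.

Disjoint edges of our lattice graph are at least $\sigma/2$ apart, and incident edges meet at an angle of at least $45^\circ$. Hence, for large $\sigma$, paths that follow different curves come close only near intersections of the curves.

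Let $P_z$ be an induced path that follows the track of $z$. Write $p^-$ and $p^+$ for the nodes before and after $p$ on a path. The last node $r_z$ of $P_z$ is called a *root*. It is within distance one of $z$, and so belongs to the aggregate of $z$ on level $j_0$. Since the track is monotone, $P_z$ has a node within distance four of each hub midpoint.

Consider a wire from the midpoint $y$ on the source track $z$ to the midpoint $y'$ on the target track $z'$. Extend it to such nodes of $P_z$ and $P_{z'}$, and follow it by an induced path. Let $b_1$ be the last node of this path in $\mathcal B(y,\sigma/4)$ that is adjacent to a node of $P_z$. Let $b_l$ be its first node in $\mathcal B(y',\sigma/4)$ that is adjacent to a node of $P_{z'}$. Retain the part $b_1,\dots,b_l$.

By the angle condition, $|b_1-y|\le C$. Also $b_1\notin P_z$, since otherwise its successor would have been chosen. The corresponding statements hold for $b_l$. Finally, let $b_0$ be the **first** node of $P_z$ adjacent to $b_1$, and let $b_{l+1}$ be the **first** node of $P_{z'}$ adjacent to $b_l$.

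The nodes $b_0$ and $b_{l+1}$ are the *stations* of the two hubs. For a hub without a wire, the station is any node of $P_z$ within distance four of the midpoint. The stations occur on $P_z$ in the time order of the steps.

We call the nodes and edges of all paths $P_z$ and $b_0,\dots,b_{l+1}$ *marked*. Since $P_z$ and $b_1,\dots,b_l$ are induced, the choices above and Lemma 6 give the following property.

> (★) If $d=3$, two marked edges can lie in a common element only if they are $b_0b_1$ and $b_0b_0^+$, or $b_{l+1}b_l$ and $b_{l+1}b_{l+1}^+$, for some wire.

### 6.3 The coarse-level factors

We now operate on a nodal vector $v$. Initially the coarse variable $x_z$ occupies the first node of $P_z$. The values at all other nodes form a vector $\eta$.

A variable is moved from $p$ to $p^+$ by the two shears

$$v_{p^+}\leftarrow v_{p^+}+v_p,\qquad v_p\leftarrow v_p-v_{p^+}. \tag{6.3}$$

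They replace the pair of values $(\alpha,\alpha')$ by $(-\alpha',\alpha+\alpha')$.

A coarse shear with multiplier $\theta$ is sent along its wire by

$$\begin{aligned}v_{b_i}&\leftarrow v_{b_i}+v_{b_{i-1}}, && i=1,\dots,l,\\ v_{b_{l+1}}&\leftarrow v_{b_{l+1}}+\theta v_{b_l},\\ v_{b_i}&\leftarrow v_{b_i}-v_{b_{i-1}}, && i=l,\dots,1.\end{aligned} \tag{6.4}$$

The net effect is to add $\theta(v_{b_0}+v_{b_1}+\dots+v_{b_l})$ to $v_{b_{l+1}}$ and to change nothing else.

In step $n$ we first move the variables of $Z_{j(n)}$ to their stations. We then apply any diagonal layers that are due, and finally perform (6.4) on the wires of the step. After step $1$ we move all variables to their roots and apply the remaining diagonal layers. By Lemma 6, no moving variable and no interior node of a wire meets a node where another variable is waiting.

By induction, after each move and each wire the unoccupied nodes hold a signed permutation of $\eta$. The occupied nodes hold the correct intermediate result plus a linear function of $\eta$. The product $\Phi$ of all these operations therefore satisfies

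$$\Phi(x,\eta)=(X_{j_0}x+R\eta,\ \Sigma\eta). \tag{6.5}$$

Here the output is split into roots and other nodes, $\Sigma$ is a signed permutation, and $R$ is some matrix. The term $R\eta$ will be suppressed by a diagonal scaling.

It remains to assign the shears to elements. Call a tetrahedron *free* if it receives none of them. In two dimensions call every triangle free. Call an edge *open* if it lies in a free element.

**Lemma 7.** *The shears of $\Phi$ can be grouped into element factors so that each tetrahedron receives at most one factor and each triangle at most two. Moreover, the ends of every edge of an element of $\Omega_k$ are joined by a path of at most $C$ open edges of elements of $\Omega_k$.*

*Proof.* Each marked edge carries at most two shears for each path containing it, and is far from $\partial\Omega$.

If $d=2$, give these shears to the two triangles at the edge. A triangle is near at most two curves and contains at most one edge of each of their paths. All edges are open, so the lemma follows.

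Let $d=3$. An interior edge lies in at least three tetrahedra, and their opposite edges form a cycle.

*The assignment.* Suppose first that a marked edge $pp'$ shares no element with another marked edge. Choose a face $pp'w$ and use the two tetrahedra at this face. There are at least three choices of $w$, so we can take different nodes $w$ for consecutive edges of a path. A third tetrahedron at the edge remains free.

By (★), the only other case is a pair of edges $pb$ and $pp^+$ in a common element, where $p$ is a station and $b$ is the adjacent wire node. Exactly two tetrahedra $T_1,T_2$ contain both edges. Choose further tetrahedra $T_3$ at $pb$ and $T_4$ at $pp^+$. Give the first shear on $pb$ to $T_3$, and the two shears (6.3) on $pp^+$ to $T_1$ and $T_4$.

At the source of a wire there remains the shear $v_b\leftarrow v_b-v_p$. The next operation involving $p$, $b$ or $p^+$ is $v_{p^+}\leftarrow v_{p^+}+v_p$. These two shears form one triangular factor for $T_1$. The element $T_2$ remains free. Thus every marked edge is open.

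*Edges away from the hub midpoints.* Let $xx'$ be an edge at distance more than a suitable $C$ from all midpoints. At most one path is near it, and this path is induced. We show that $xx'$ is open.

If both ends are marked, the edge is marked. If neither is, each non-free tetrahedron at $xx'$ has its opposite edge on the path, and these edges cannot fill a cycle.

Suppose that only $x'=p$ is marked. Each non-free tetrahedron at $xp$ then contains one of the faces $xpp^-$ and $xpp^+$. If none of the three or more tetrahedra at $xp$ were free, both faces would exist and all their tetrahedra would be used. Then $w=x$ for two consecutive edges, which was excluded.

*Edges near a hub midpoint.* Here everything lies inside one subdomain. The nearby marked edges belong to a tree formed by one track and at most one wire. Every cycle of mesh edges on the nearby marked nodes passes through the end node $b$ of the wire, and there is no such cycle if there is no wire.

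Let $x$ be an unmarked node with a marked neighbour. We claim that an open edge joins $x$ to a marked node. The marked edges between neighbours of $x$ form a forest, so some marked neighbour $p$ lies on at most one of them. Let $\Gamma$ be the cycle opposite to $xp$, and suppose that $xp$ is not open.

For every edge $ww'$ of $\Gamma$, one of $pw$, $pw'$ and $ww'$ is then marked. At most one vertex of $\Gamma$ is joined to $p$ by a marked edge, so all edges of $\Gamma$ that avoid this vertex are marked. Hence all vertices of $\Gamma$ are marked. Together with $p$ they form a wheel, and a wheel contains a cycle avoiding any given vertex. This contradiction proves the claim.

If $xx'$ is not open, each of its ends is marked or has a marked neighbour. Both ends are therefore connected to the tree by open edges. The connecting path in the tree stays within distance $C$, because the paths follow their curves in order. It thus has at most $C$ edges. ∎

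### 6.4 The interpolation factors

From here on, constants may depend on $\sigma$ and $j_0$. These depend only on the partition, $\beta$ and $\vartheta$.

Initially, call the roots and the boundary nodes *reached*; the latter carry the value zero. For $k=1,\dots,r$, repeat the following round until all nodes of $\overline\Omega_k$ are reached.

> Go through the open edges of elements of $\Omega_k$ that have an end $p'$ reached before the round. If the other end is still unreached, choose a free element at the edge, in $\Omega_k$ if possible. For every unreached node $p$ of this element, perform $v_p\leftarrow v_p+v_{p'}$, put $\pi(p)=p'$, and declare $p$ reached.

The operations in one element form an element factor. No element is chosen twice, since afterwards all its nodes are reached. By quasiconvexity and Lemma 7, each node of $\overline\Omega_k$ is at most $C$ such open edges away from a root. So there are at most $C$ rounds in all. We also have

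$$\pi(p)\in\overline\Omega_{k(p)}. \tag{6.6}$$

Indeed, let $p$ be reached while $\Omega_k$ is treated. If $p\in\overline\Omega_k$, then $k(p)=k$, because the earlier subdomains are finished. Otherwise the chosen element lies in another subdomain $\Omega_{k'}$. In that case an element of $\Omega_k$ at the edge is not free, so the edge is near a wire. By Lemma 5 only these two subdomains are present there. Hence $k(p)=k'$, and (6.6) holds again.

Let $w_z$ be the sum of $W_{pp}$ over the aggregate of $z$ on level $j_0$. Precede the rounds by a diagonal scaling, so that they produce the vector $u=V(x,\xi)$ defined by

$$u_{r_z}=w_z^{-1/2}x_z,\qquad u_p=u_{\pi(p)}+W_{pp}^{-1/2}\xi_p\quad\text{at the other interior nodes}.$$

**Lemma 8.** $\ \|V(x,\xi)\|_A^2\simeq\|x\|_{A_{j_0}}^2+|\xi|^2.$

*Proof.* The matrix $V$ is invertible, so we may write $\xi=\xi(u)$. By (6.6) and quasiconvexity, $p$ and $\pi(p)$ are joined by boundedly many edges of elements of $\Omega_{k(p)}$. Therefore

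$$|\xi(u)|\le C\|u\|_A\qquad\text{for all }u. \tag{6.7}$$

The chains $p,\pi(p),\pi^2(p),\dots$ have bounded length and bounded overlap. By (6.6), $a_{k(p)}$ does not decrease along them. Hence

$$\|u\|_A\le C\|u\|_W\le C|\xi(u)|\qquad\text{if $u$ vanishes at the roots}. \tag{6.8}$$

Now let $u=V(x,\xi)$ and $\bar u=W^{-1/2}E_{j_0}x$. The vector $\bar u$ equals $u_{r_z}$ on the aggregate of $z$. Each aggregate has boundedly many nodes, with comparable weights. Thus (4.2) gives $\|u-\bar u\|_W\le C\|u\|_A$, and so $\|\bar u\|_A\le C\|u\|_A$.

Conversely, apply (6.8) to $u-\bar u$ and (6.7) to $\bar u$. This gives $\|u\|_A\le C(\|\bar u\|_A+|\xi|)$. Finally, $\|\bar u\|_A\simeq\|x\|_{A_{j_0}}$ by (4.4) and (5.1). ∎

## 7 The resulting EBE/PCG method

### 7.1 The rate of convergence

Take any $K\ge\max(1,\|R\|)$, with $R$ from (6.5), and define

$$X=V\begin{bmatrix}K^{-1}I&0\\0&I\end{bmatrix}\Phi\begin{bmatrix}KI&0\\0&I\end{bmatrix},\qquad B=(XX^T)^{-1}. \tag{7.1}$$

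**Theorem 3.** *For the problem of Section 2 there are constants $h_0$ and $C$, depending only on the partition, $\beta$ and $\vartheta$, with the following property. If $h\le h_0$, then $B$ is an EBE preconditioner, of multiplicity one for $d=3$ and three for $d=2$, and*

$$\kappa(B^{-1}A)\le C .$$

*In particular, the bound is independent of the mesh size and of $a_1,\dots,a_r$.*

*Proof.* Lemma 7 gives the factors of $\Phi$, and $V$ uses each free element at most once. By Lemma 1, $B$ has the stated form. By (6.5),

$$X(x,\eta)=V\big(X_{j_0}x+K^{-1}R\eta,\ \Sigma\eta\big).$$

Since $A_{j_0}\le CI$, we have $\|K^{-1}R\eta\|_{A_{j_0}}\le C|\eta|$. Lemma 8 now yields

$$\|X(x,\eta)\|_A^2\simeq\|X_{j_0}x+K^{-1}R\eta\|_{A_{j_0}}^2+|\eta|^2\simeq\|X_{j_0}x\|_{A_{j_0}}^2+|\eta|^2. \tag{7.2}$$

By Theorem 2 the right-hand side is equivalent to $|x|^2+|\eta|^2$. Hence $\kappa(X^TAX)\le C$. ∎

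**Remark 1.** No monotonicity of the $a_k$ around edges or vertices was used, so checkerboard patterns are included. If $r=1$, the restriction $h\le h_0$ can be dropped by taking $B=W$ on coarser meshes.

**Remark 2.** The theorem extends to linear elasticity with a clamped boundary and Lamé coefficients between fixed positive bounds. By Korn's inequality, that stiffness matrix is spectrally equivalent to $A\otimes I_d$, where $A$ discretizes the Laplacian. The matrices $L_i\otimes I_d$ are again triangular element factors.

### 7.2 Computational complexity

We count operations on exact real numbers, including square roots and integer parts. The constants of the construction are regarded as given.

**Theorem 4.** *Under the assumptions of Theorem 3, the factors of $B$ can be computed in $O(N)$ operations. The preconditioned conjugate gradient method reduces the energy error by a factor $\delta\in(0,1)$ in $O(N\log(2/\delta))$ operations. For every $\varepsilon>0$, the preconditioner has at most $C_\varepsilon h^{-1-\varepsilon}$ colours. All constants are independent of the jumps.*

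*Proof.* The layers cost $O(N)$ by Theorem 2. Level $j$ has at most $Nm_j^Cs_j^{-d}$ wires, hubs and links, each of length at most $m_j^Cs_j$. After sorting the elements into unit boxes, we can colour the routes, follow the curves and assign the elements in

$$CN\sum_jm_j^Cs_j^{1-d}=O(N)$$

operations. Here we use (4.1) and $d\ge2$. The rounds of Section 6.4 and the conjugations of Lemma 1 also cost $O(N)$.

To obtain $K$, replace all multipliers in $\Phi$ by their moduli, apply the result to the vector of ones, and add the components. This costs $O(N)$ as well. Each iteration costs $O(N)$, so the bound for the solution follows from Theorem 3 and the standard conjugate gradient estimate [1].

Within a step, the moves of different variables use elements without common nodes, and so do different wires. A step on level $j$ therefore needs at most $m_j^Cs_j$ colours. The factors in one round of Section 6.4 commute and need at most $C$ colours. The total is at most $m_J^Cs_J$, which is at most $C_\varepsilon h^{-1-\varepsilon}$ by (4.1). ∎

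Fewer colours are obtained by stopping the hierarchy early.

**Theorem 5.** *For the problem of Section 2, every $q\ge1$ and every $\varepsilon\in(0,1)$, there is an EBE preconditioner with $q$ colours, of multiplicity one for $d=3$ and three for $d=2$, such that*

$$\kappa(B^{-1}A)\le C_\varepsilon\big(1+h^{-2}q^{-2+\varepsilon}\big).$$

*Here $C_\varepsilon$ may also depend on $a_1/a_r$.*

*Proof.* The Friedrichs inequality gives $A_0\ge ch^2I$, where $c$ now depends on $a_1/a_r$. Hence $S_j\ge ch^2I$. Let $q_j=m_j^Cs_j$ be the bound on the number of colours, from the preceding proof, for a construction with top level $j$.

If $h>h_0$ or $q<q_{j_0}$, take $B=W$. If $q\ge q_J$, use Theorem 3. Otherwise $q_j\le q<q_{j+1}$ for some $j_0\le j<J$, and we start the recursion (5.5) with $X_j=s_jI$.

By (4.3) and (5.1), the spectrum of $X_j^TA_jX_j$ lies in $[c(hs_j)^2,C]$. By (5.4) and Lemma 4, the same holds on level $j_0$ with other constants. Section 6 and (7.2) apply without change and give $\kappa(B^{-1}A)\le C(hs_j)^{-2}$. Finally, (4.1) gives $q<q_{j+1}\le C_\varepsilon s_j^{1+\varepsilon/2}$, so $s_j^{-2}\le C_\varepsilon q^{-2+\varepsilon}$. ∎

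## 8 Concluding remarks

Theorems 1 and 5 determine the power of the EBE form up to subpolynomial factors. For a fixed coefficient on quasi-uniform tetrahedral meshes, and $h^{-\alpha}$ colours with $0\le\alpha\le1$, the best condition number is $h^{-2(1-\alpha)+o(1)}$. The classical order $h^{-2}$ is thus unavoidable with a bounded number of colours, while a suitable long ordering gives a bounded condition number.

The construction has limitations. Its constants are large, and they depend on the partition and on the anisotropy bound $\beta$. A factor is stored and applied on one element, but it is not computed from that element matrix alone. Rounding errors, in particular those caused by the scaling $K$, have not been analyzed, and no numerical experiments are reported.

In two dimensions the wires must cross, and we have proved only multiplicity three. Whether one triangular factor per triangle suffices remains open.
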